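# Orbit coupling and the representation of probabilistic symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bloem-Reddy and Teh showed that, when the input distribution is invariant under a compact group, invariant and equivariant conditional distributions can be realized by feeding independent noise to a function with the same symmetry. We prove both of their representation theorems, under the original hypotheses, by one short argument. The input–output pair is resampled given the orbit of the input, and the group then moves the new pair back onto the original input. One application of Fubini's theorem shows that the result has the correct law. The argument needs no cross-section theorem, invariant disintegration, or conditional independence.

## 1. Introduction

Many prediction problems are unchanged when the data are relabeled or rotated. A stochastic model can respect such a symmetry at two levels: in the conditional distribution of an output $Y$ given an input $X$, or in a function $f$ that generates $Y=f(\eta,X)$ from noise $\eta$. Statistical assumptions concern the first level, while neural networks are built at the second. This raises the question:

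> *Can every symmetric conditional distribution be sampled by a symmetric function?*

Bloem-Reddy and Teh (2020), hereafter BT, answered it with two theorems for compact groups, one for invariance (their Theorem 7) and one for equivariance (their Theorem 9). Their proofs, and later ones, first determine how conditional distributions behave under the group and then extract a function. We write down the function first. It then remains only to compare two unconditional distributions, which takes one line.

*Outline.* The rest of this section reviews earlier proofs and fixes notation. Section 2 collects three elementary facts. Section 3 states and proves the two theorems. Section 4 extends the argument to inputs with non-trivial stabilizers, and Section 5 discusses compactness. The appendices contain a routine consequence of the transfer theorem and the proof for Section 4.

### 1.1 Representations in Deep Learning

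The theorems of BT place architectures such as Deep Sets (Zaheer et al., 2017) in a probabilistic framework. For invariance, BT choose a measurable cross-section of the orbits and identify the conditional law on each orbit, both for $X$ and for $(X,Y)$. From this they deduce a conditional independence relation, which they convert into a function. For equivariance they give a separate argument, adapted from Kallenberg (2005, Lemma 7.11). It reaches a second conditional independence relation through a chain of distributional identities.

Chiu and Bloem-Reddy (2023) and Chiu, Sharp and Bloem-Reddy (2024) extended that relation to non-invariant inputs and to proper actions of locally compact groups. Lawrence et al. (2025) obtained a corresponding representation that can break the symmetries of the input. These results apply in settings that we do not treat. They start from an equivariant Markov kernel and rely on the inversion kernel of Kallenberg (2011). Related constructions make a given network equivariant (Kaba et al., 2023; Cornish, 2024).

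### 1.2 Disintegration and Coupling in Probability

The shortest existing route that we know to both theorems is the compact case of invariant disintegration (Kallenberg, 2007). One averages a regular conditional distribution over the group, and checks that the average is equivariant and is still a version of the conditional distribution. For the invariant theorem, one must also show that it factors *measurably* through the given maximal invariant, usually by a measurable section or Lusin's separation theorem. The kernel is then converted into a symmetric function of noise.

We use a different classical fact: an invariant law is determined by its values on invariant sets (Farrell, 1962; Varadarajan, 1963). Thorisson (1996) and Georgii (1997) related agreement on invariant sets to couplings that lie in a common orbit. Only the easy direction is needed here, and it is proved as Lemma 3.

### 1.3 Overview of the Argument

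Draw a new pair $(X',Y')$ from the law of $(X,Y)$, using only independent noise and the orbit of $X$. Some group element carries $X'$ to $X$. Apply it to $Y'$ and return the result. This procedure is equivariant, so the input and the returned output have an invariant joint law. They also lie in the orbit of $(X',Y')$, which forces that law to be the law of $(X,Y)$.

*Contributions.* Theorems 4 and 5 below are those of BT, and the facts in Section 2 are standard. The use of a group-valued map $\tau$ to build equivariant functions follows Eaton (1989), Kallenberg (2005) and BT. Our contribution is the resampling proof, which we have not seen elsewhere. It treats both theorems at once, and it works with an *arbitrary* sampler of $(X,Y)$ given the orbit. Consequently no kernel has to be identified, averaged, or factored. Beyond Haar measure and Fubini's theorem, it imports only the textbook transfer theorem, which involves no group and also underlies the earlier proofs.

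### 1.4 Technicalities and Notation

The conventions are those of BT. The spaces $\mathcal X,\mathcal Y,\mathcal S$ are standard Borel, and $X,Y$ are random elements of $\mathcal X,\mathcal Y$. "Uniform" means uniform on $[0,1]$, and the probability space carries a uniform variable independent of $(X,Y)$.

Throughout, $\mathcal G$ is a compact group with normalized Haar measure $\lambda$. Its actions $(g,x)\mapsto g\cdot x$ are jointly measurable, and it acts on pairs by $g\cdot(x,y)=(g\cdot x,g\cdot y)$. A random element $Z$ has an *invariant law* if $g\cdot Z\overset{d}{=}Z$ for every $g\in\mathcal G$. A function $F:[0,1]\times\mathcal X\to\mathcal Y$ is *equivariant* if $F(u,g\cdot x)=g\cdot F(u,x)$ for all $u,g,x$.

## 2. Conditional Symmetry, Noise Outsourcing, and Orbit Coupling

### 2.1 Symmetry of Conditional Distributions

As in BT, $P_{Y|X}$ is *equivariant* if

$$
\mathbb P(Y\in A\mid X\in B)=\mathbb P(g\cdot Y\in A\mid g\cdot X\in B) \tag{1}
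$$

for all $g\in\mathcal G$ and all measurable $A,B$ with $\mathbb P(X\in B)>0$. It is *invariant* if (1) holds with the trivial action on $\mathcal Y$.

**Proposition 1.** *If $X$ has an invariant law, then $P_{Y|X}$ is equivariant if and only if $(X,Y)$ has an invariant law.*

*Proof.* The two conditioning events in (1) have equal probability. Hence (1) says exactly that the laws of $(X,Y)$ and $g\cdot(X,Y)$ agree on all rectangles $B\times A$. ∎

### 2.2 Noise Outsourcing

The next lemma consists of two instances of the transfer theorem (Kallenberg, 2002, Theorem 6.10). Appendix A states that theorem and gives the substitutions.

**Lemma 2.** *Let $W$ and $Z$ be random elements of standard Borel spaces, and let $U$ be uniform and independent of $W$.*

*(i) There is a measurable function $s$ with $(W,s(U,W))\overset{d}{=}(W,Z)$.*

*(ii) For any such $s$, there is a uniform $\eta$, independent of $W$, with $Z=s(\eta,W)$ a.s.*

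### 2.3 Orbit Coupling

**Lemma 3.** *If $Z$ and $Z'$ have invariant laws and almost surely lie in the same orbit, then $Z\overset{d}{=}Z'$.*

*Proof.* For a measurable set $B$, let $\varphi(z)=\lambda\{g: g\cdot z\in B\}$. Since $\lambda$ is right-invariant, $\varphi$ is constant on orbits. By Fubini's theorem and the invariance of the two laws,

$$
\mathbb P(Z\in B)=\mathbb E\,\varphi(Z)=\mathbb E\,\varphi(Z')=\mathbb P(Z'\in B).\qquad∎
$$

The group element relating $Z$ to $Z'$ never enters this calculation, so it need not be chosen measurably.

## 3. Functional Representations

### 3.1 Invariant Conditional Distributions

A *maximal invariant* is a measurable map $M:\mathcal X\to\mathcal S$ such that $M(x)=M(x')$ exactly when $x$ and $x'$ lie in the same orbit.

**Theorem 4** (BT, Theorem 7). *Let $X$ have an invariant law, and let $M$ be any maximal invariant. Then $P_{Y|X}$ is invariant if and only if*

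$$
Y=f(\eta,M(X))\quad\text{a.s.}
$$

*for some measurable $f:[0,1]\times\mathcal S\to\mathcal Y$ and some uniform $\eta$ independent of $X$.*

### 3.2 Equivariant Conditional Distributions

A *representative equivariant* is a measurable map $x\mapsto\tau_x$ from $\mathcal X$ to $\mathcal G$ such that $\tau_{g\cdot x}=g\tau_x$ for all $g$ and $x$.

**Theorem 5** (BT, Theorem 9). *Let $X$ have an invariant law, and suppose that a representative equivariant $\tau$ exists. Then $P_{Y|X}$ is equivariant if and only if*

$$
Y=f(\eta,X)\quad\text{a.s.}
$$

*for some measurable equivariant $f:[0,1]\times\mathcal X\to\mathcal Y$ and some uniform $\eta$ independent of $X$. In that case, almost surely, $g\cdot Y=f(\eta,g\cdot X)$ for all $g$.*

### 3.3 Proof of Theorems 4 and 5

For Theorem 4, let $\mathcal G$ act trivially on $\mathcal Y$, so that every function $(u,x)\mapsto f(u,M(x))$ is equivariant. For Theorem 5, set $M(x)=\tau_x^{-1}\cdot x$. Then $M(g\cdot x)=\tau_x^{-1}g^{-1}g\cdot x=M(x)$.

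If $F$ is measurable and equivariant, and $U$ is uniform and independent of $X$, then for every $g$,

$$
g\cdot\big(X,F(U,X)\big)=\big(g\cdot X,\,F(U,g\cdot X)\big)\overset{d}{=}\big(X,F(U,X)\big). \tag{2}
$$

By Proposition 1, this proves both "if" statements. For the converses, the same proposition lets us assume that $(X,Y)$ has an invariant law.

*Resample.* Apply Lemma 2(i) with $W=M(X)$ and $Z=(X,Y)$. It gives measurable functions $a,b$ such that $X'=a(U,M(X))$ and $Y'=b(U,M(X))$ satisfy $(M(X),X',Y')\overset{d}{=}(M(X),X,Y)$. In particular,

$$
(X',Y')\overset{d}{=}(X,Y)\qquad\text{and}\qquad M(X')=M(X)\ \text{ a.s.} \tag{3}
$$

*Align.* Define the measurable function

$$
F(u,x)=\begin{cases}
b(u,M(x)) & \text{for Theorem 4},\\[3pt]
\tau_x\,\tau_{a(u,M(x))}^{-1}\cdot b(u,M(x)) & \text{for Theorem 5}.
\end{cases} \tag{4}
$$

It is equivariant, because $M(g\cdot x)=M(x)$ and $\tau_{g\cdot x}=g\tau_x$. Whenever $M(X')=M(X)$, we have

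$$
\big(X,F(U,X)\big)=h\cdot(X',Y')\quad\text{for some }h\in\mathcal G. \tag{5}
$$

Indeed, for Theorem 4, maximality of $M$ supplies an $h$ with $h\cdot X'=X$. For Theorem 5, take $h=\tau_X\tau_{X'}^{-1}$, so that $h\cdot X'=\tau_X\cdot M(X')=\tau_X\cdot M(X)=X$.

*Compare.* The pairs $(X,F(U,X))$ and $(X',Y')$ have invariant laws by (2) and (3), and almost surely share an orbit by (5). Lemma 3 gives

$$
\big(X,F(U,X)\big)\overset{d}{=}(X',Y')\overset{d}{=}(X,Y).
$$

By Lemma 2(ii), $Y=F(\eta,X)$ a.s. for some uniform $\eta$ independent of $X$. Take $f=b$ in Theorem 4 and $f=F$ in Theorem 5. The last assertion of Theorem 5 follows from the equivariance of $f$. ∎

*Consequences.* The intermediate results of the earlier proofs can now be read off. In Theorem 4 the variable $Y$, and in Theorem 5 the variable $\tau_X^{-1}\cdot Y$, is a.s. a function of $(\eta,M(X))$. Each is therefore conditionally independent of $X$ given $M(X)$.

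Also, $K(x,A)=\mathbb P(F(U,x)\in A)$ is a regular version of $P_{Y|X}$ with $K(g\cdot x,g\cdot A)=K(x,A)$ everywhere. Conversely, integrating such a kernel against an invariant $P_X$ gives an invariant joint law. Both theorems thus remain true if conditional symmetry is defined by the existence of a symmetric kernel.

## 4. Inputs with Non-trivial Stabilizers

Write $\mathcal G_x=\{g:g\cdot x=x\}$. A representative equivariant can exist only if every $\mathcal G_x$ is trivial, since $g\cdot x=x$ implies $g\tau_x=\tau_x$ (see also Lawrence et al., 2025). The construction (4) needs less. Call a measurable map $\tau:\mathcal X\to\mathcal G$ a *canonicalization* if $M(x)=\tau_x^{-1}\cdot x$ is constant on orbits.

The following extension is due to Kallenberg (2005, Lemma 7.11) for finite groups, and BT indicate a relaxation of this kind in their Appendix B. In its statement, a property of a random element holds almost surely if it holds on a Borel set of full measure for the law of that element.

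**Theorem 6.** *Let $X$ have an invariant law, and suppose that a canonicalization exists. The following are equivalent.*

*(i) $P_{Y|X}$ is equivariant, and $\mathcal G_X\subseteq\mathcal G_Y$ almost surely.*

*(ii) There are a measurable $f$ and a uniform $\eta$ independent of $X$ such that, almost surely, $g\cdot Y=f(\eta,g\cdot X)$ for all $g$.*

The function is again given by (4). The stabilizer condition ensures that all group elements carrying $X'$ to $X$ have the same effect on $Y'$. Appendix B gives the details.

**Example** (Exchangeable sequences with ties). Let the symmetric group permute the coordinates of $\mathcal X=\mathcal Y=\mathbb R^n$, with $n\ge2$. Constant vectors are fixed, so there is no representative equivariant. There is a canonicalization: let $\tau_x^{-1}$ be the first permutation, in a fixed list, that sorts $x$. The stabilizer condition says that, almost surely, $Y_i=Y_j$ whenever $X_i=X_j$. It is not automatic. If $X=(0,0)$ and $Y$ is equally likely to be $(0,1)$ or $(1,0)$, then $P_{Y|X}$ is equivariant but the condition fails.

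## 5. Discussion

Compactness entered only through the right-invariant probability measure in Lemma 3. Its role differs between the two main theorems.

*Equivariance.* The hypotheses of Theorem 5 already supply such a measure, namely the law of $\tau_X^{-1}$, because

$$
\tau_X^{-1}g=\tau_{g^{-1}\cdot X}^{-1}\overset{d}{=}\tau_X^{-1}.
$$

The theorem and its proof are therefore valid for any measurable group, without topology or Haar's existence theorem. This adds no examples among locally compact second countable groups, where a finite invariant measure forces compactness.

*Invariance.* Theorem 4 does need an assumption on the group. The Polish group of all permutations of $\mathbb N$ acts transitively on the binary sequences with infinitely many zeros and ones, so a maximal invariant is constant. Let $Y$ be equally likely to be $1/3$ or $2/3$, and given $Y$, let $X$ be an i.i.d. Bernoulli$(Y)$ sequence. Then $(g\cdot X,Y)\overset{d}{=}(X,Y)$ for every $g$. The representation would make $Y$ independent of $X$, whereas $Y$ is a.s. the limiting frequency of ones in $X$.

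## Appendix A. Proof of Lemma 2

**Transfer theorem** (Kallenberg, 2002, Theorem 6.10). *Let $\xi\overset{d}{=}\tilde\xi$ be random elements of a measurable space, and let $\zeta$ be a random element of a Borel space. There is a measurable function $r$ such that $(\tilde\xi,r(V,\tilde\xi))\overset{d}{=}(\xi,\zeta)$ whenever $V$ is uniform and independent of $\tilde\xi$.*

For (i), take $\xi=\tilde\xi=W$ and $\zeta=Z$.

For (ii), take $\xi=(W,s(U,W))$, $\tilde\xi=(W,Z)$ and $\zeta=U$. This yields $\eta$ with $(W,Z,\eta)\overset{d}{=}(W,s(U,W),U)$. Hence $\eta$ is uniform and independent of $W$, and $(W,Z,\eta)$ lies a.s. in the Borel set $\{(w,z,u):z=s(u,w)\}$. ∎

## Appendix B. Proof of Theorem 6

Assume (i), and let $D$ be a Borel set of full $P_{X,Y}$-measure on which $\mathcal G_x\subseteq\mathcal G_y$. Construct $a,b,F$ as for Theorem 5, and abbreviate $x'=a(u,M(x))$ and $y'=b(u,M(x))$. By (3), the Borel set

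$$
E=\{(u,x): M(x')=M(x),\ (x',y')\in D\}
$$

contains $(U,X)$ almost surely.

Fix $(u,x)\in E$ and $g\in\mathcal G$. Replacing $x$ by $g\cdot x$ does not change $(x',y')$. Both $g\tau_x\tau_{x'}^{-1}$ and $\tau_{g\cdot x}\tau_{x'}^{-1}$ carry $x'$ to $g\cdot x$. They therefore lie in the same left coset of $\mathcal G_{x'}\subseteq\mathcal G_{y'}$, and so agree on $y'$. That is,

$$
F(u,g\cdot x)=g\cdot F(u,x)\qquad\text{for all }(u,x)\in E,\ g\in\mathcal G.
$$

Thus the first equality in (2) holds almost surely. Equation (5) and the comparison step are unchanged, and give $Y=F(\eta,X)$ a.s. Since $(\eta,X)\overset{d}{=}(U,X)$, the Borel set $\{(u,x,y):(u,x)\in E,\ y=F(u,x)\}$ contains $(\eta,X,Y)$ a.s. This proves (ii) with $f=F$.

Conversely, assume (ii). Then, for every $g$,

$$
g\cdot(X,Y)\overset{\text{a.s.}}{=}\big(g\cdot X,f(\eta,g\cdot X)\big)\overset{d}{=}\big(X,f(\eta,X)\big)\overset{\text{a.s.}}{=}(X,Y),
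$$

so $P_{Y|X}$ is equivariant. Let $C$ be a Borel set of full measure for $(\eta,X,Y)$ on which $g\cdot y=f(u,g\cdot x)$ for all $g$. For $(u,x,y)\in C$ and $g\in\mathcal G_x$, we have $g\cdot y=f(u,x)=y$. Identify $\mathcal X$ and $\mathcal Y$ with Borel subsets of $[0,1]$. By inner regularity we may take $C$ to be $\sigma$-compact. Its projection to $\mathcal X\times\mathcal Y$ is then a Borel set of full measure on which $\mathcal G_x\subseteq\mathcal G_y$. ∎
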